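# Online Video-Ad Allocation with Hidden Viewing Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher of video advertisements must choose what to show before it learns how long the user will stay. The known $(1-1/e)$-competitive algorithm for video-ad allocation assumes that this viewing capacity is announced. We remove the assumption and determine the optimal competitive ratio for small bids in two models.

In the first model, users behave independently, and each comes with a correct probabilistic forecast of capacity and interests. A hidden class, out of a fixed number, determines how long each ad takes and how likely it is to drive the user away. We obtain the ratio $1-1/e-\epsilon$ against an offline strategy with the same forecasts, with envy-free prices and in pseudo-polynomial time. In the second model, there are no forecasts, advertisers pay their bids, and the ads have $k$ distinct lengths. The optimal randomized ratio against an offline algorithm that knows all capacities is $(1-e^{-k})/k$.

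The first result rests on a general pseudo-polynomial approximation scheme for choosing arcs from a path in an acyclic graph and ordering them under deadlines in a fixed number of dimensions. Its main tool handles logarithmically many sparse knapsack constraints on a path in polynomial time, with violation $1+\epsilon$.

## 1 Introduction

Streaming services earn much of their revenue by playing several video advertisements ("ads") in a row. An ad usually earns nothing unless it is watched for long enough. The publisher therefore allocates two scarce resources: the budgets of advertisers and the time of users.

Sumita *et al.* [2017] formalized this task as the *video-ad allocation problem*, building on the ad-auction problem [Mehta *et al.*, 2007] and the framework of Goel *et al.* [2010]. Their algorithm is $(1-1/e)$-competitive for small bids. It allows envy-free prices and user-dependent lengths, and it runs in pseudo-polynomial time. However, it must be told the viewing capacity of each arriving user. They named the prediction of this capacity as a direction for future work.

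Even a perfect statistical model predicts only a distribution, and this changes the problem. The order of the ads now matters, because each ad puts all later ones at risk. A user may leave for lack of time or for lack of interest, and capacity may be correlated with interests. Moreover, envy-freeness ties the prices together in the order of length, which need not be the order of play. This paper asks how much revenue can still be guaranteed, and whether it can be obtained efficiently.

### 1.1 Our Contributions

Our results are as follows. The online results assume small bids.

- With correct forecasts, independent users and a fixed number of hidden classes, we give a $(1-1/e-\epsilon)$-competitive algorithm. It allows envy-free prices and runs in pseudo-polynomial time. The benchmark knows all forecasts but not the hidden states. The constant $1-1/e$ is optimal (Theorem 2).
- We give a pseudo-polynomial approximation scheme for a general *path sequencing problem* in any fixed dimension (Theorem 4). It relies on a new algorithm for paths under many sparse knapsack constraints (Theorem 3).
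- Without forecasts, when advertisers pay their bids and the ads have $k$ distinct lengths, the optimal randomized ratio against full knowledge of the capacities is exactly $(1-e^{-k})/k$ (Theorem 6).

**Allocation with Forecasts**

A standard argument reduces the online problem to choosing a playlist and prices for one user. The difficulty lies in this *playlist problem*, for which we give a $(1-\epsilon)$-approximation (Theorem 1). With one class, the running time is polynomial even for lengths written in binary, provided that prices are fixed or lengths do not depend on the user. Unless P = NP, neither this proviso nor the bound on the number of classes can be dropped (Theorem 5).

Earlier work treats special cases with one class and no pricing decision. If users leave only for lack of time, the problem is generalized incremental knapsack. Faenza *et al.* [2023] gave a $(1/2-\epsilon)$-approximation and a quasi-polynomial time scheme for it. Aouad and Segev [2023] gave a polynomial-time scheme for the subcase in which capacity and interests are independent. If all lengths are equal, the problem contains the cascade model with position-dependent multipliers, for which Kempe and Mahdian [2008] gave a $(1/4-\epsilon)$-approximation. Brubach *et al.* [2021] obtained $1/2$ for ranking under a random patience. Theorem 1 gives polynomial-time schemes in all these cases. Kawase *et al.* [2019] studied uncertain capacities with submodular objectives, which we do not consider.

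**Paths with Many Knapsack Constraints**

Envy-free pricings correspond to paths in an acyclic graph. We show that the deadlines of a near-optimal playlist can be replaced by logarithmically many knapsack constraints on such a path.

Classical rounding handles $\kappa$ constraints with $(n/\epsilon)^{O(\kappa)}$ states [Warburton, 1987], which is quasi-polynomial here. Randomized counters go back to Morris [1978], and Lampis [2014] used randomized rounding to reduce each number in a dynamic program to polylogarithmically many values. This is still too many. Bamas *et al.* [2025] allow far more constraints, but lose a polylogarithmic or $n^\epsilon$ factor.

We use a constant number of values per constraint when each arc occurs in a constant number of constraints. The idea is to round an arc only after it has been chosen. The optimizer then cannot select arcs for their favorable rounding errors, and the dynamic program becomes a Markov decision process.

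**Allocation without Forecasts**

For a single user with an adversarial hidden capacity, related models admit no constant guarantee [Kawase *et al.*, 2019; Brubach *et al.*, 2021]. We determine the exact joint cost of hidden capacities and online budgets. For example, with three ad lengths, hiding the capacities lowers the optimal ratio from about $0.632$ to about $0.317$.

### 1.2 Organization

Section 2 defines the model and reduces it to the playlist problem. Section 3 treats paths with many knapsack constraints, and Section 4 treats path sequencing. Section 5 applies these results to playlists. Section 6 studies allocation without forecasts, and Section 7 concludes.

## 2 Video-Ad Allocation with Hidden Capacities

### 2.1 Setting

Each advertiser $i\in N=\{1,\dots,n\}$ has a budget $B_i$ and an ad of nominal length $t_i$. A sequence of users is fixed in advance by an adversary. When user $j$ arrives, the publisher receives bids $b_{ij}\ge0$ and a *forecast*. The publisher knows a bound $R_{\max}$ on all ratios $b_{ij}/B_i$, and "small bids" refers to the limit $R_{\max}\to0$. We omit $j$ when discussing a single user.

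The user has a hidden state $(\theta,T,I)$. Here $\theta\in\{1,\dots,d\}$ is a *class*, $T\in\mathbb Z_+$ is the viewing capacity, and $I\subseteq N$ is the set of ads to which the user would respond. These may be arbitrarily correlated. In class $\theta$, ad $i$ takes a positive integer time $t_{i\theta}$. After watching it, the user quits with probability $1-q_{i\theta}$, by an independent coin flip. Different users are independent.

The forecast consists of the numbers $t_{i\theta}$ and $q_{i\theta}$, the set $\mathcal D$ of possible capacities, and the values on $\mathcal D$ of the non-increasing functions
$$f_{i\theta}(C)=\Pr[\text{the class is }\theta,\ T\ge C,\ i\in I].$$
All these data are rational and may differ between users. Let $T_{\max}=\max\mathcal D$.

An *outcome* is a sequence $\sigma$ of distinct ads, called a *playlist*, with a price $p_i$ for each of them. In the *standard setting*, $p_i=b_i$. In the *envy-free setting*, $0\le p_i\le b_i$, and $p_i\ge p_{i'}$ for all $i,i'\in\sigma$ with $t_i\ge t_{i'}$. A price must not exceed the remaining budget of its advertiser.

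Advertiser $i$ pays $p_i$ if $i\in I$ and the user watches the ad to its end within time $T$. This has probability
$$\pi_i(\sigma)=\sum_{\theta=1}^d f_{i\theta}(C_{i\theta})\prod_{i'\text{ before }i}q_{i'\theta},\tag{1}$$
where $C_{i\theta}$ is the total class-$\theta$ length of the ads up to and including $i$. The model of Sumita *et al.* is the case in which $d=1$, $q\equiv1$, $I=N$ and $T$ is deterministic.

Let OPT be the best expected revenue of a strategy that knows all bids and forecasts in advance. It may react to past users, but it does not see a hidden state before serving that user. An online algorithm is *$\beta$-competitive* if its expected revenue is always at least $\beta\cdot\mathrm{OPT}$. Section 6 considers a benchmark that also sees the hidden states.

### 2.2 Reduction to the Playlist Problem

In the *playlist problem*, we are given one user and weights $\delta\in[0,1]^N$. Budgets are ignored, and we seek an outcome that maximizes $\sum_{i\in\sigma}\delta_ip_i\pi_i(\sigma)$.

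**Theorem 1.** *Fix $d$ and $\epsilon>0$. In both settings, the playlist problem has a deterministic $(1-\epsilon)$-approximation algorithm whose running time is*

*(a) polynomial in the input size and $T_{\max}$;*

*(b) polynomial in the input size alone, if $d=1$ and either the setting is standard or $t_{i1}=t_i$ for all $i$.*

**Theorem 2.** *Fix $d$ and $\epsilon>0$. In both settings, there is a deterministic $(1-1/e-\epsilon-R_{\max})$-competitive algorithm whose time per user is as in Theorem 1. No randomized algorithm has a ratio above $1-1/e$, however small $R_{\max}$ is.*

We prove Theorem 1 in Sections 3–5. Theorem 2 follows by the usual method of discounting bids [Mehta *et al.*, 2007; Buchbinder *et al.*, 2007; Golrezaei *et al.*, 2014]. The dependence on $\alpha$ below already appears in Sumita *et al.* [2017]. We include a proof because our payments are random.

> **Algorithm 1** (parameter $\alpha\in(0,1]$). Let $y(z)=e^{(\min\{z+R_{\max},1\}-1)/\alpha}$. For each user:
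> 1. Set $\delta_i=1-y(z_i)$, where $z_i$ is the fraction of $B_i$ spent so far.
> 2. Choose an outcome for the weights $\delta$, using only ads with $\delta_i>0$.

If $\delta_i>0$, then $z_i<1-R_{\max}$. Hence every price is affordable. Let $P_{ij}$ be the payment of advertiser $i$ for user $j$.

**Lemma 1.** *Let $o_{ij}\ge0$ be fixed numbers with $O_i:=\sum_jo_{ij}\le B_i$. Suppose that Step 2 always ensures $\mathbb E[\sum_i\delta_iP_{ij}\mid\text{past}]\ge\alpha\sum_i\delta_io_{ij}$. Then the expected revenue is at least $\big(\alpha(1-e^{-1/\alpha})-R_{\max}\big)\sum_iO_i$.*

*Proof.* Let $\bar z_i$ be the final value of $z_i$. Split each payment into $\delta_iP_{ij}$ and $(1-\delta_i)P_{ij}$, using the current weight. Weights never increase, so the first parts have expected total at least $\alpha\,\mathbb E\sum_iO_i(1-y(\bar z_i))$. A payment raises $z_i$ by at most $R_{\max}$, so the second parts for advertiser $i$ total at least
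$$B_i\int_0^{\bar z_i}e^{(z-1)/\alpha}\,dz\ \ge\ \alpha O_i\big(e^{(\bar z_i-1)/\alpha}-e^{-1/\alpha}\big).$$
Add the two bounds and use $y(z)-e^{(z-1)/\alpha}\le R_{\max}/\alpha$ for $z\le1$. □

*Proof of Theorem 2.* Let $o_{ij}$ be the expected payments of the offline strategy. Its outcome for user $j$ is independent of that user's behavior. Hence $(o_{ij})_i$ is an average of vectors $(p_i\pi_i(\sigma))_i$, and the playlist problem has optimum at least $\sum_i\delta_io_{ij}$.

Removing ads of weight zero keeps an outcome feasible and does not lower its value. Thus Theorem 1, applied to sufficiently accurate rational weights, implements Step 2 with $\alpha=1-\epsilon$. Lemma 1 gives the ratio, since $\alpha(1-e^{-1/\alpha})\ge1-1/e-\epsilon$.

The upper bound is due to Mehta *et al.* [2007]. For both settings, it is also the case $k=L=1$ of the construction in Section 6. □

From now on, we assume that $1/\epsilon$ is an integer greater than 1. Constant factors in the error are removed by rescaling $\epsilon$.

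## 3 Paths with Many Knapsack Constraints

### 3.1 Setting

A *chain* in a directed acyclic graph is a set of arcs that lie on a common directed path. Each arc $a$ has a rational profit $w_a\ge0$ and a demand $x_a\in\mathbb Q_+^\kappa$. The support of each $x_a$ has size at most $\Delta$, where $1\le\Delta\le\kappa$. Let $W^*$ be the maximum profit of a chain whose total demand is at most 1 in every coordinate.

**Theorem 3.** *A deterministic algorithm finds a chain of profit at least $(1-\epsilon)W^*$ whose total demand is at most $1+\epsilon$ in every coordinate. Its running time is $(\Delta/\epsilon)^{O(\kappa)}$ times a polynomial in the input size.*

### 3.2 Algorithm

An *empty* arc has zero profit and zero demand. Add an empty arc parallel to each arc, and join a new source and a new sink to all nodes by empty arcs. Put $M=2\Delta/\epsilon^3$ and multiply all demands by $M$, so that every capacity becomes $M$.

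We define a Markov decision process. A state is a node together with a counter $c\in\{0,\dots,(1+\epsilon)M\}^\kappa$. The process starts at the source with $c=0$ and ends at the sink. An outgoing arc $a$ is *allowed* if $c+x_a\le(1+\epsilon)M$ in every coordinate.

Taking $a$ earns $w_a$ and adds a random vector $X_a$ to $c$. This vector rounds each coordinate of $x_a$ independently to its floor or ceiling, with $\mathbb EX_a=x_a$. The counter stays in range because $(1+\epsilon)M$ is an integer. For every coordinate $s$, we have $\operatorname{Var}X_{as}\le x_{as}$.

> **Algorithm 2.**
> 1. Compute a policy of maximum expected profit by backward induction.
> 2. Run it, obtaining a path $a_1,\dots,a_L$. Let $Y_{ls}=\sum_{l'\ge l}(x_{a_{l'}s}-X_{a_{l'}s})$.
> 3. Discard each $a_l$ such that $Y_{ls}>\epsilon M$ for some $s\in\operatorname{supp}x_{a_l}$. Output the remaining original arcs.

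**Lemma 2.** *The policy in Step 1 has expected profit at least $(1-\epsilon)W^*$.*

*Proof.* Consider the policy that follows a path through an optimal chain $A^*$. It takes each arc of $A^*$ when allowed, and takes empty arcs otherwise. For the analysis, draw $X_a$ in advance for all $a\in A^*$.

If $a\in A^*$ is not allowed, then for some $s\in\operatorname{supp}x_a$, the sum of $X_{a's}-x_{a's}$ over the earlier arcs $a'\in A^*$ exceeds $\epsilon M$. This sum has mean zero and variance at most $M$. By Chebyshev's inequality, $a$ is missed with probability at most $\Delta/(\epsilon^2M)\le\epsilon$. □

The optimal policy may exploit past rounding errors. This is why Step 3 judges an arc only by the errors made after it was chosen. Define
$$\Phi=\sum_l w_{a_l}\Big(1-\sum_{s\in\operatorname{supp}x_{a_l}}\frac{Y_{ls}^2}{(\epsilon M)^2}\Big).$$

**Lemma 3.** *In every run, the output has profit at least $\Phi$ and demand at most $(1+2\epsilon)M$ in each coordinate. Moreover, $\mathbb E\Phi\ge(1-\epsilon)^2W^*$.*

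*Proof.* A discarded arc contributes at most zero to $\Phi$, and a retained arc contributes at most its profit.

Fix $s$, and let $a_l$ be the first retained arc with $s$ in its support, if there is one. The retained demand in coordinate $s$ is at most
$$\sum_{l'\ge l}x_{a_{l'}s}=\sum_{l'\ge l}X_{a_{l'}s}+Y_{ls}\le(1+\epsilon)M+\epsilon M.$$

Now condition on the history up to the choice of $a_l$, before it is rounded. Then $Y_{ls}$ is a sum of a bounded number of martingale differences. Under this conditioning,
$$\mathbb EY_{ls}^2\le\mathbb E\sum_{l'\ge l}x_{a_{l'}s}=\mathbb E\sum_{l'\ge l}X_{a_{l'}s}\le2M.$$
So the factor multiplying $w_{a_l}$ in $\Phi$ has conditional expectation at least $1-2\Delta/(\epsilon^2M)=1-\epsilon$. Lemma 2 completes the proof. □

*Proof of Theorem 3.* There are at most $(2M+1)^\kappa$ states per node, and each action has at most $2^\Delta$ results. Thus Step 1 takes the stated time.

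It remains to derandomize Step 2. For each state, compute by backward induction the expected sum $V_s$ of the remaining rounding variances in coordinate $s$. Also compute the expected contribution $\Psi$ of the remaining arcs to $\Phi$. If the policy takes $a$ in the state, then
$$\Psi=w_a\Big(1-\sum_{s\in\operatorname{supp}x_a}\frac{V_s}{(\epsilon M)^2}\Big)+\mathbb E[\Psi(\text{next state})].$$
Given a partial run and an arc $a_l$ already taken, the conditional expectation of $Y_{ls}^2$ is the square of its known part plus the current $V_s$. We can therefore compute the conditional expectation of $\Phi$. At each step, choose a possible rounding that does not decrease it. The resulting run has $\Phi\ge\mathbb E\Phi$, and Lemma 3 applies. □

## 4 Path Sequencing

### 4.1 Setting

In the *path sequencing problem*, each arc $a$ of a directed acyclic graph has a profit $w_a\ge0$, a size $u_a\in\mathbb Z_+^d$ and a deadline $D_a\in(\mathbb Z_+\cup\{\infty\})^d$. A *schedule* is an ordering $a_1,\dots,a_L$ of a chain such that, coordinatewise,
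$$u_{a_1}+\dots+u_{a_l}\le D_{a_l}\qquad(l=1,\dots,L).$$
The ordering need not follow the path. We seek a schedule of maximum profit. Let $U\ge2$ bound every coordinate of the total size of every chain.

**Theorem 4.** *For fixed $d$ and $\epsilon>0$, path sequencing has a deterministic $(1-\epsilon)$-approximation algorithm with running time polynomial in the input size and $U$. No deadline is violated.*

### 4.2 Layouts

Put $K=4/\epsilon^2$. Given a schedule and a coordinate, let $C_l$ be the sum of the first $l$ sizes. Let $r_l$ be the same sum without its $K$ largest terms. A schedule is *loose* if
$$C_l+\tfrac\epsilon2r_l\le D_{a_l}\tag{2}$$
for every $l$ and in every coordinate.

**Lemma 4.** *Every schedule has a loose subsequence with at least a fraction $1-(d+1)\epsilon$ of its profit.*

*Proof.* Delete each arc independently with probability $\epsilon$. Fix a position $l$ and a coordinate with $r_l>0$ in the original schedule. Let $v>0$ be the $K$th largest of the first $l$ sizes. Let $S$ be the sum of $\min\{u_{a_{l'}},v\}$ over the deleted positions $l'\le l$.

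Then $\mathbb ES=\epsilon(Kv+r_l)$ and $\operatorname{Var}S\le v\,\mathbb ES$. Hence
$$\Pr[S<\epsilon r_l/2]\le\Pr[S<\mathbb ES/2]\le\frac{4v}{\mathbb ES}\le\frac4{\epsilon K}=\epsilon.$$
Also delete each $a_l$ for which this event occurs in some coordinate. Deletions never increase the values $C$ and $r$ of a surviving arc, so the result is loose. Each arc survives with probability at least $1-(d+1)\epsilon$. □

Put $\gamma=\epsilon/10$, $Q=2K+4/\gamma+1$ and $\lambda_\ell=\gamma2^\ell/Q$.

A *timeline* is a sequence of *segments*. Segment $s$ has a level $\ell(s)\in\mathbb Z_+$ and a positive integer $\omega(s)$. Its *width* is $\omega(s)\lambda_{\ell(s)}$. It is a *bin* if $\omega(s)\le Q$, and a *slot* otherwise. Its *end* is
$$e(s)=\sum_{s'\le s}(\omega(s')+1)\lambda_{\ell(s')},$$
which reserves one extra unit for each segment.

A *layout* consists of one timeline per coordinate and a sequence of *cells*. A cell specifies one segment in each timeline, and these segments never move backward along the sequence. An arc *fits* a cell if, in each coordinate, its size is at most the width of the specified segment $s$ and its deadline exceeds $e(s)-1$.

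A *packing* assigns the arcs of a chain to cells that they fit. Each slot may receive at most one arc. Each bin may receive total size, in its coordinate, at most its width.

**Lemma 5.** *For fixed $d$ and $\epsilon$, one can list in time $U^{O(1)}$ a family of layouts, each with $O(\log U)$ segments and cells, such that the arcs of every loose schedule have a packing in one of them.*

*Proof.* Fix a loose schedule and a coordinate. Give position $l$ the level $\lfloor\log_2(r_l+1)\rfloor$. Levels are non-decreasing and at most $\log_2(U+1)$.

Split the positions of level $\ell$ greedily into consecutive segments. A segment starts with one arc and is extended as long as its total size is at most $\gamma2^\ell$. For a segment of total size $u$, set $\omega=\max\{1,\lceil u/\lambda_\ell\rceil\}$. Every slot then contains a single arc. Do this in all coordinates, and assign each arc to the cell formed by its $d$ segments.

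*Number of segments.* Two consecutive segments of level $\ell$ have total size greater than $\gamma2^\ell$. Group the segments of this level into disjoint consecutive pairs, and let $l$ be its last position. At most $K$ pairs contain one of the $K$ largest sizes up to $l$. The other pairs are counted fully in $r_l<2^{\ell+1}$, so there are at most $2/\gamma$ of them. Thus each level has at most $Q$ segments.

*Deadlines.* Let $a_l$ lie in a segment $s$ of level $\ell$. The segments up to $s$ have total size at most $C_l+\gamma2^\ell$. Each contributes to $e(s)$ at most its size plus two of its units. By (2),
$$e(s)\le C_l+\gamma2^\ell+2Q\sum_{\ell'\le\ell}\lambda_{\ell'}\le C_l+5\gamma2^\ell\le C_l+\tfrac\epsilon2(r_l+1)<D_{a_l}+1.$$
So the assignment is a packing.

*Description length.* For a bin, $\omega$ has $O(1)$ bits. For a slot of level $\ell$ holding size $u$, the number of bits is at most
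$$O(1)+|\{x\in\mathbb Z:\ x>\ell,\ 2^x\le u\}|.$$
For each $x$, at most $K$ positions have both level below $x$ and size at least $2^x$. Indeed, the $(K+1)$st such position would have $r_l\ge2^x$, and hence level at least $x$. Only $1\le x\le\log_2U$ matters, so all the integers $\omega$ together have $O(\log U)$ bits.

Consecutive cells advance by zero or one segment in each timeline, so each cell takes $d$ more bits. The layout therefore has a description of $O(\log U)$ bits, with the segments written level by level. We list all such descriptions. □

### 4.3 Algorithm

*Proof of Theorem 4.* For each listed layout, we build an instance of Section 3 with one constraint per segment. Replace each arc $a$ by an empty arc and one parallel copy for each cell that $a$ fits. A copy has profit $w_a$. Its demand is 1 on each slot of the cell. On each bin of the cell, its demand is its size in that coordinate divided by the width.

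Here $\Delta=d$ and $\kappa=O(\log U)$. Theorem 3 with accuracy $1/Q\le\epsilon$ therefore runs in the required time.

In its output, each slot has at most one arc, since $1+1/Q<2$. Each bin exceeds its width by at most one unit, since $\omega\le Q$. Order the chosen arcs by their cells. In any coordinate, an arc in segment $s$ then completes by $e(s)$, which is less than its deadline plus one. Sizes and finite deadlines are integers, so every deadline is met.

We return the best schedule over all layouts. By Lemmas 4 and 5, it has at least a fraction $(1-\epsilon)(1-(d+1)\epsilon)$ of the optimal profit. □

## 5 Playlists and Envy-Free Pricing

### 5.1 Pseudo-Polynomial Time

*Proof of Theorem 1(a).* We reduce the playlist problem to path sequencing in $2d$ dimensions.

*Prices.* In the envy-free setting, we may raise each price $p_i$ to $\min\{b_{i'}:i'\in\sigma,\ t_{i'}\ge t_i\}$. Hence we may assume that every price is one of the bids.

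Number the ads so that $t_1\le\dots\le t_n$. Create a node $(i,p)$ for each $0\le i\le n$ and each bid $p$. Join $(i-1,p')$ to $(i,p)$ whenever $p'\le p$, requiring $p'=p$ if $i>1$ and $t_{i-1}=t_i$. These arcs have zero profit, zero size and no deadline. If $p\le b_i$, add a parallel arc for each *option* of showing ad $i$ at price $p$, as defined below.

A set of options lies on a path exactly when its ads are distinct and its prices are envy-free. In the standard setting, we use nodes $0,\dots,n$ and the price $b_i$ between $i-1$ and $i$.

*Quitting.* As in Kempe and Mahdian [2008], we round logarithms of probabilities and ignore ads that are rarely reached. Put $\mu=1-\epsilon/n$ and $\bar H=nd/\epsilon^2+n$. Let the *hazard* $h_{i\theta}$ be the least $h\in\{0,\dots,\bar H\}$ with $\mu^h\le q_{i\theta}$, or $\bar H+1$ if there is none.

Consider a set of ads with total class-$\theta$ hazard $h$, and let $q$ be the product of their values $q_{i\theta}$. Then $q\le\mu^{h-n}$, and
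$$(1-\epsilon)q\le\mu^h\le q\quad\text{if }h\le\bar H,\qquad q\le\epsilon/d\quad\text{if }h>\bar H.\tag{3}$$

*Options.* An option for ad $i$ at price $p$ specifies a set $\Theta$ of classes. For each $\theta\in\Theta$, it also specifies $D_\theta\in\mathcal D$ and an integer $H_\theta\in[h_{i\theta},h_{i\theta}+\bar H]$. Its size is $(t_{i\theta},h_{i\theta})_{\theta=1}^d$. Its deadline is $(D_\theta,H_\theta)$ for $\theta\in\Theta$, and infinite elsewhere. Its profit is
$$\delta_ip\sum_{\theta\in\Theta}f_{i\theta}(D_\theta)\,\mu^{H_\theta-h_{i\theta}}.$$
By (1) and (3), every schedule gives an outcome whose value is at least its profit.

Conversely, take an optimal outcome, of value $V^*$. For each class $\theta$, the ads preceded by hazard greater than $\bar H$ form a suffix. This suffix is itself a feasible outcome, of value at most $V^*$. By (3), its class-$\theta$ terms in the original outcome total at most $(\epsilon/d)V^*$.

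Drop these terms, and drop the zero terms with $C_{i\theta}>T_{\max}$. For each remaining term, let $D_\theta$ be the least element of $\mathcal D$ that is at least $C_{i\theta}$. Let $H_\theta$ be the hazard up to and including $i$. This gives a schedule of profit at least $(1-\epsilon)^2V^*$.

Finally, lengths can be capped at $T_{\max}+1$ without changing (1). Then $U$ is polynomial in $n$ and $T_{\max}$, and Theorem 4 applies. □

### 5.2 Polynomial Time

We now let $d=1$ and write $t_i$ for $t_{i1}$. An option $a$ has a length $t_a$, a hazard $h_a$ and a deadline $(D_a,H_a)$. Options with $\Theta=\emptyset$ are omitted. For a set $A$ of options, let $A[D]=\{a\in A:D_a\le D\}$, and write $t(A)$ and $h(A)$ for totals.

We split the ads into well-separated clusters of lengths and remember the few long ads that precede short ones. This plan follows Faenza *et al.* [2023]. Lemma 4 lets us remember only a constant number of ads.

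We also use the earliest-deadline rule. If the deadline vectors are totally ordered, then a set can be ordered to meet them if and only if, in each coordinate and for each $x\ge0$, the options with deadline at most $x$ have total size at most $x$. For necessity, consider the last such option. For sufficiency, sort by deadline.

*Proof of Theorem 1(b).* Start with the near-optimal schedule constructed in Section 5.1. Both $D_a$ and $H_a$ are non-decreasing along it.

*Step 1: Few hazard deadlines.* Group its options by $\lfloor(H_a-h_a)/n\rfloor$. In each group, raise $H_a$ for all options but the last to the hazard preceding that last option. Each increase is less than $n$, so profits fall by a factor no smaller than $\mu^n\ge1-\epsilon$. The hazard deadlines remain non-decreasing. They now take values $H_1<\dots<H_G$, where $G\le2/\epsilon^2+4$.

Let $E_g$ be the largest time deadline used with $H_g$, and let $E_0=0$. Guess all $H_g$ and $E_g$ by enumeration. Keep only the options with $H_a=H_g$ and $E_{g-1}\le D_a\le E_g$ for some $g$. Their deadline vectors are totally ordered. Writing $A_g=\{a\in A:H_a\le H_g\}$, the deadline conditions become
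$$t(A[D])\le D\quad(D\in\mathcal D),\qquad h(A_g)\le H_g\quad(g\le G).\tag{4}$$

*Step 2: Clusters.* Put $\Lambda=4n/\epsilon$. Delete the ads for which $\lfloor\log_\Lambda t_i\rfloor$ has a given residue modulo $1/\epsilon$. We try all residues, one of which loses at most a fraction $\epsilon$ of the profit.

The remaining ads form nonempty clusters $N_1,\dots,N_J$. Cluster $c$ has a unit $\rho_c$, a power of $\Lambda$, such that its lengths lie in $[\Lambda\rho_c,\Lambda^{1/\epsilon}\rho_c)$. All lengths in lower clusters are below $\rho_c$. For an option in cluster $c$, let $\hat t_a=\lceil t_a/\rho_c\rceil$, which is polynomially bounded.

Apply Lemma 4 to what remains of our schedule. The result $A^*$ is loose, is sorted by deadline, and has profit $(1-O(\epsilon))V^*$.

*Step 3: Dynamic program.* We process the clusters from $J$ down to 1. A state for cluster $c$ is a tuple $(F,Z,\bar p,y)$, where

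- $F\in\mathcal D\cup\{\infty\}$;
- $Z$ is a set of at most $K$ options from clusters $c,\dots,J$;
- $\bar p$ is a bid;
- $y$ is an integer vector with $0\le y_g\le H_g$ for $g\le G$.

The initial state, for $J+1$, is $(\infty,\emptyset,\max_ib_i,0)$. A state for cluster 1 is *final* if $t(Z[D])\le D$ for all $D\in\mathcal D$ below $F$.

Consider a transition from $(F',Z',\bar p',y')$ for $c+1$ to $(F,Z,\bar p,y)$ for $c$. It requires $F\le F'$ and $\bar p\le\bar p'$. The differences $y_g-y'_g$ must be non-negative and non-decreasing in $g$. Every option of $Z'$ with time deadline below $F$ must belong to $Z$. Finally,
$$\mathrm{room}(D):=\Big\lfloor\frac{D-t(Z'[D])}{\rho_c}\Big\rfloor-n$$
must be non-negative for all $D\in\mathcal D\cap[F,F')$.

The transition selects a set $Y$ of options for distinct ads of $N_c$, with feasible prices. In the envy-free setting, these prices must lie in $[\bar p,\bar p']$. Options with time deadline below $F$ may be used only if they belong to $Z$. We also require
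$$\hat t(Y[D])\le\mathrm{room}(D)\quad(D\in\mathcal D\cap[F,F')),\qquad h(Y_g)\le y_g-y'_g\quad(g\le G).\tag{5}$$

Maximizing the profit of $Y$ is a path sequencing problem. Give an option with $H_a=H_g$ the size $(\hat t_a,h_a)$ and the deadline
$$\big(\min\{\mathrm{room}(D):D\in\mathcal D\cap[F,F'),\ D\ge D_a\},\ \ y_g-y'_g\big),$$
where $\min\emptyset=\infty$. These deadlines are totally ordered, so the earliest-deadline rule makes them equivalent to (5). Sizes are polynomially bounded, and Theorem 4 gives a $(1-\epsilon)$-approximation in polynomial time.

There are polynomially many states. We find a most profitable sequence of transitions from the initial state to a final state, and return the union $A$ of its sets $Y$.

*Feasibility.* Write $F_c$ and $Z_c$ for the entries of the chosen states. By downward induction, every option of $A$ from clusters $c,\dots,J$ with time deadline below $F_c$ belongs to $Z_c$.

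Let $D\in\mathcal D\cap[F_c,F_{c+1})$. Higher clusters contribute at most $t(Z_{c+1}[D])$ to $t(A[D])$. Cluster $c$ contributes at most $\rho_c\,\mathrm{room}(D)$, and lower clusters contribute at most $n\rho_c$. The sum is at most $D$. The final state covers all $D<F_1$. The hazard bounds telescope, so (4) holds. The thresholds $\bar p$ ensure envy-freeness across clusters.

*Profit.* It suffices to show that $A^*$ defines a valid sequence of transitions. Consider its options from clusters $c,\dots,J$. Let $F_c$ be the time deadline of the $(K+1)$st of them, or $\infty$ if there is none. Let $Z_c$ contain those with time deadline below $F_c$. Let $\bar p$ be their least price, or the largest bid if there are no such options. Let $y_g$ be the total hazard of those with $H_a\le H_g$.

For $D\ge F_c$, the prefix $A^*[D]$ contains $K+1$ options of length at least $\Lambda\rho_c$. Applying (2) to its last option gives
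$$t(A^*[D])+2n\rho_c\le D.$$
Rounding the lengths in cluster $c$ adds at most $n\rho_c$. Hence the options of $A^*$ in this cluster satisfy (5), and in particular the rooms are non-negative. The other conditions follow from the definitions and (4). The output thus has at least $1-\epsilon$ times the profit of $A^*$. □

### 5.3 Hardness

**Theorem 5.** *For every fixed $\epsilon>0$, it is NP-hard to approximate the playlist problem*

*(a) within $n^{\epsilon-1}$ if $d$ is part of the input, even in the standard setting with $T_{\max}=n$;*

*(b) within $7/8+\epsilon$ in the envy-free setting with $d=1$ and user-dependent lengths written in binary.*

*Proof.* In both reductions, $q\equiv1$ and $\delta\equiv1$.

(a) Given a graph on $N$, let all bids be 1. The class $\theta$ is a uniformly random vertex, $T=n$ and $I=\{\theta\}$. Put $t_{i\theta}=n$ if $i$ is adjacent to $\theta$, and $t_{i\theta}=1$ otherwise. An ad earns $1/n$ if none of its neighbors precedes it, and nothing otherwise. So the earning ads form an independent set, and every independent set can be attained. Maximum independent set is NP-hard to approximate within $n^{\epsilon-1}$ [Zuckerman, 2007].

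(b) It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $7/8+\epsilon/3$ of the clauses can be satisfied [Håstad, 2001]. Number the variables and the $m$ clauses from 1, and put $L=3/\epsilon$. Create an ad for each occurrence of a literal.

A positive occurrence of variable $x$ has nominal length $2x$ and bid $L^{2x+1}$. A negative occurrence has nominal length $2x+1$ and bid $L^{2x}$. An occurrence $i$ in clause $c$ has user-dependent length $2\cdot4^c$. The hidden state with $I=\{i\}$ and $T=3\cdot4^c$ has probability $\xi/b_i$, where $\xi$ is a normalizing constant. Thus ad $i$ earns $\xi p_i/b_i$ if it ends by time $3\cdot4^c$. At most one ad per clause can do so.

If the formula is satisfiable, play one true literal per clause, in clause order, and charge the bids. This outcome is envy-free and has value $\xi m$.

Conversely, given an outcome, set a variable to true exactly when no negative occurrence of it is played. A played literal that is false must be positive, and envy-freeness limits its earnings to $\xi/L$. So the value is at most $\xi(m'+m/L)$, where $m'$ is the number of satisfied clauses. This separates the two cases. □

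## 6 Allocation without Forecasts

### 6.1 Setting

We return to the standard setting of Sumita *et al.*, with $d=1$, $q\equiv1$, $I=N$ and user-independent lengths. The adversary fixes all bids and capacities in advance. The publisher sees only the bids when a user arrives. The benchmark is now the best offline allocation that knows every capacity.

**Theorem 6.** *Fix any lengths $\tau_1<\dots<\tau_k$, and suppose that every ad has one of them. There is a polynomial-time randomized algorithm with competitive ratio at least*
$$\frac{1-e^{-k}}k-R_{\max}.$$
*No randomized algorithm has a ratio above $(1-e^{-k})/k$, however small $R_{\max}$ is, even if each capacity is revealed after its user has been served.*

### 6.2 Algorithm and Upper Bound

*Proof.* In Step 2 of Algorithm 1, choose $g\in\{1,\dots,k\}$ uniformly at random. Play the ads of length $\tau_g$ and positive weight in non-increasing order of $\delta_ib_{ij}$.

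The user watches the first $\lfloor T_j/\tau_g\rfloor$ of them, or all of them if there are fewer. Their weighted value is at least that of the ads of length $\tau_g$ that the offline optimum shows to this user. Thus Lemma 1 applies with $\alpha=1/k$ and with $o_{ij}$ equal to the offline payments. This proves the first claim.

For the upper bound, we run $k$ copies of the triangular instance [Karp *et al.*, 1990; Mehta *et al.*, 2007] on the same users. Let $\nu$, $L$ and $B$ be large integers, with $B$ a multiple of $L^k$. Group $g$ consists of $\nu$ advertisers with length $\tau_g$ and budget $B$. Each group is ranked by an independent, uniformly random permutation.

There are $\nu$ phases of $B$ users each. In phase $l$, the advertisers of group $g$ with rank at least $l$ bid $L^g$, and the others bid zero. Independently, each user has capacity $\tau_g$ with probability $L^{-g}$ for $g=1,\dots,k$, and capacity zero otherwise. Thus $R_{\max}=L^k/B$.

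*Offline revenue.* In phase $l$, assign the users of capacity $\tau_g$ to the advertiser of rank $l$ in group $g$, until its budget is spent. Its total bid for these users has mean $B$ and variance at most $BL^k$. The expected offline optimum is therefore at least
$$k\nu B\big(1-\sqrt{L^k/B}\big).$$

*Online revenue.* Call a payment *main* if the length of the ad equals the capacity of the user. A user of capacity $\tau_g$ generates other payments of at most $(\tau_k/\tau_1)L^{g-1}$. So the other payments total at most $k\tau_k/(\tau_1L)$ per user in expectation.

Only the first ad of a playlist can yield a main payment. If it belongs to group $g$, the expected main payment is at most $L^g\cdot L^{-g}=1$. Hence the main payments of a phase have expectation at most $B$.

Condition on everything observed through phase $l$. In each group, the ranks of the advertisers still bidding form a uniformly random permutation of $l,\dots,\nu$. For $r\ge l$, the $k$ advertisers of rank $r$ therefore make expected main payments of at most $B/(\nu-l+1)$ in this phase. They pay nothing after phase $r$, and their budgets total $kB$. All main payments together have expectation at most
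$$B\sum_{r=1}^\nu\min\Big\{k,\sum_{l=1}^r\frac1{\nu-l+1}\Big\}\le\nu B\Big(\int_0^1\min\{k,-\ln(1-x)\}\,dx+\frac k\nu\Big).$$
The integral equals $1-e^{-k}$. Consequently, the competitive ratio is at most
$$\frac{1-e^{-k}+k/\nu+k\tau_k/(\tau_1L)}{k\big(1-\sqrt{L^k/B}\big)}.$$
Let $B\to\infty$, and then let $\nu,L\to\infty$. □

The capacities in this construction are drawn from a known distribution. So forecasts do not help against a benchmark that sees the capacities, which explains the benchmark in Theorem 2.

The upper bound also holds when prices may be lower than bids. For $k=L=1$, the capacities are deterministic and every payment is main, which gives the bound $1-1/e$ in Theorem 2.

## 7 Conclusion

We determined the optimal small-bid competitive ratio of video-ad allocation in two models with hidden capacities. With correct forecasts and a fixed number of classes, $1-1/e$ can be approached in pseudo-polynomial time against an equally informed offline strategy, even with envy-free prices. Without forecasts, in the standard setting with $k$ lengths, the optimal ratio against full information is $(1-e^{-k})/k$.

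The exponents in our running times grow with $d$ and $1/\epsilon$, so the scheme is not meant for real-time use in its present form. It remains open whether Theorem 1(b) extends to $d\ge2$ in the standard setting. The optimal ratio for envy-free pricing without forecasts is also open.
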